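\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}

\title{Learning Mixtures of Linear Regressions with Unknown Covariances:\\ Linear in the Dimension, Subexponential in the Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Mixture of Linear Regressions (MLR), every label is produced by one of $k$ hidden linear functions, and the learner is not told which one. We consider the setting of Li and Liang, where each component has its own unknown Gaussian covariance with eigenvalues in $[1,\sigma^2]$. Their algorithm has sample complexity nearly linear in the dimension $d$, but pays $(\sigma/(\Delta\pmin))^{O(k^2)}$ for separation $\Delta$ and minimum proportion $\pmin$. We give an algorithm that, for balanced mixtures, uses
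\[
N=d\cdot\exp\Big(O\big(\min\{\sigma\sqrt{k\log k},\ k\log 2\sigma\}\big)\Big)
\]
samples, up to factors logarithmic in the separation and the accuracy, and runs in time $\tilde O(Nd)$. It also tolerates label noise. We then prove a lower bound against low-degree tests in high dimension. It matches this exponent within a factor $O(\log k)$ for every $\sigma\ge2$, and within a constant factor for $\sigma\ge k$.
\end{abstract}

\section{Introduction}

We study parameter recovery for Mixtures of Linear Regressions (MLR). An observation $(x,\alpha)$ is obtained by choosing a hidden component $i\in[k]$ with probability $p_i$, drawing $x\in\mathbb R^d$ from a distribution $\mathcal D_i$, and reporting $\alpha=\langle w_i,x\rangle$, possibly with noise. The task is to find $w_1,\dots,w_k$.

Subpopulations that follow different regressions often have different inputs as well. \citet{LL18} therefore allowed the $\mathcal D_i$ to be centered Gaussians with distinct unknown covariances. They obtained sample complexity nearly linear in $d$, at a cost of $\exp(\tilde O(k^2))$ in the number of components. For \emph{standard} Gaussian inputs, the dependence on $k$ has since been reduced to subexponential \citep{CLS20}, quasi-polynomial \citep{DK20}, and polynomial \citep{CQW27}. These algorithms rely on knowing the input distribution. For distinct unknown covariances, we know of no improvement on the bound of Li and Liang that keeps the sample size nearly linear in $d$.

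We give such an improvement, and show that it is nearly the best possible for low-degree methods. For balanced mixtures and a fixed condition number, our algorithm needs $d\cdot\exp(O(\sqrt{k\log k}))$ samples, up to logarithmic factors, and time nearly linear in the size of the data. For all parameters the factor multiplying $d$ is at most $(2\sigma)^{O(k)}\poly(1/\pmin)$, again up to logarithmic factors. Thus $1/\pmin$ is no longer raised to a power depending on $k$, and the separation enters only through its logarithm. Li and Liang suggested that an exponential dependence on $k$ might be necessary. Our bounds show that it is avoidable for $\sigma\ll\sqrt{k/\log k}$, and that low-degree tests with nearly linear sample size do incur it for $\sigma\ge\sqrt{k\log k}$.

The algorithm decreases a \emph{soft minimum} of the residual variances by moving along directions of negative curvature. At inverse temperature $t\approx k\sigma^2$, such a direction exists whatever the covariances are. The soft minimum and the direction can both be estimated at cost $\exp(\tilde O(\sqrt t))$, without learning the individual variances.

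\paragraph{Organization.}
After discussing earlier work in Section~\ref{sec:related}, we state the results in Section~\ref{sec:result} and explain the ideas in Section~\ref{sec:overview}. Sections~\ref{sec:algo} and~\ref{sec:lower} give the algorithm, the hard instance and the key lemmas. The appendix contains the proofs.

\section{Related Work}\label{sec:related}

For standard Gaussian inputs, \citet{ZJD16} and \citet{YCS16} combine tensor initialization with local search, under nondegeneracy conditions on the moments. \citet{CLS20} use moments of the Fourier transform to obtain $\tilde O(d)\exp(\tilde O(\sqrt k))$ samples without noise, and $\tilde O(d)\exp(\tilde O(\sqrt k/\Delta^2))$ with noise. \citet{DK20} achieve quasi-polynomial complexity in $k$. \citet{CQW27} learn the distribution in polynomial time, and recover the weights exactly in the noiseless case. We claim no improvement for standard Gaussian inputs.

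For distinct unknown covariances, the closest work is \citet{LL18}. \citet{ABBKS24} cluster well-separated centered Gaussians with arbitrary covariances, which includes noiseless MLR. They need no bound on the condition number, but their cost is $d^{O(1)}f(1/\pmin)$ with $f$ triply exponential, and they use fourth moments and semidefinite programming. \citet{JSKDO23} allow distinct input distributions when the data come in batches from a common component.

We build on several known ideas. Descending on the smallest residual variance, and using a polynomial that vanishes at the residual variances, are due to \citet{LL18}. Reaching the smallest variance through the Fourier transform, and refining with a trigonometric statistic, are due to \citet{CLS20}. The approximation of $z^t$ in degree about $\sqrt t$ goes back to \citet{NR76}, and we use the proof of \citet{SV14}. Designing estimators by linear programming appears in \citet{VV11}. Our lower bound hides a moment-matching distribution in a random subspace, in the manner of \citet{DKS17}. Its class of tests and its Hermite calculation follow \citet{DPLB24} and \citet{DLB25}.

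\section{Problem Definition and Our Results}\label{sec:result}

The samples are independent copies of $(x,\alpha)$, where
\begin{equation}\label{eq:model}
i\sim\text{multinomial}(p),\qquad x\sim\cN(0,\bA_i),\qquad \alpha=\langle w_i,x\rangle+s_i\xi,
\end{equation}
and $\xi\sim\cN(0,1)$ is independent of $(i,x)$. The $p_i,\bA_i,w_i,s_i$ are unknown.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\E_i$ for expectation under component $i$, and $\hE$ for a sample average. The letters $c,C$ denote positive absolute constants. Real arithmetic, elementary functions and Gaussian draws have unit cost. Set
\[
\Lambda=\ln\frac{e\sigma}{\pmin},\qquad
\cE=\Lambda+\min\big\{\sigma\sqrt{k\Lambda},\ k\ln(2\sigma)\big\}.
\]

\paragraph{Assumptions.}
The algorithm is given $k,\sigma,\pmin,\Delta,s$ and a target error $\veps\in(0,1/2)$.
\begin{enumerate}
\item[\textbf{(A1)}] $\bI\preceq\bA_i\preceq\sigma^2\bI$ for all $i$.
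\item[\textbf{(A2)}] $p_i\ge\pmin$ for all $i$. In particular, $k\le1/\pmin$.
\item[\textbf{(A3)}] $\|w_i\|\le1$, and $\|w_i-w_j\|\ge\Delta$ for $i\ne j$, where $\Delta\in(0,1)$.
\item[\textbf{(A4)}] $0\le s_i\le s\le c\Delta\big/\big(\sigma\cE\sqrt{\Lambda+\ln(1/\veps)}\big)$ for a sufficiently small $c$.
\end{enumerate}
With $s=0$ this is exactly the model of \citet{LL18}, whose $\mathbf\Sigma_i^2$ is our $\bA_i$.

\paragraph{Our results.}
The first theorem is the algorithmic guarantee.

\begin{theorem}[Main]\label{thm:main}
Assume \eqref{eq:model} and \textbf{(A1)}--\textbf{(A4)}. Let $\delta\in(0,1/2)$ and $\bar d=d+\ln\frac1\delta+\ln\ln\frac{e}{\Delta\veps}$. Algorithm~\ref{alg:all} uses at most
\[
N=\bar d\left[e^{O(\cE)}\ln\frac2\Delta+\poly\Big(\frac{\sigma}{\pmin}\Big)\Big(1+\frac{s^2}{\veps^2}\Big)\ln\frac1\veps\right]
\]
samples and $O\big(Nd\log\frac{d}{\delta\Delta\veps}\big)$ time. With probability at least $1-\delta$, its $k$ outputs can be indexed so that $\|v_i-w_i\|\le\veps$ for all $i$.
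\end{theorem}

The second theorem concerns the exponent $\cE$. A \emph{degree-$D$ test} on $n$ samples is a polynomial of total degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are arbitrary square-integrable functions of all the labels. Failure of such tests for $D=\mathrm{polylog}(d)$ is standard evidence of computational hardness \citep{KWB19}. It is not a proof of hardness for all algorithms.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k$ be even and larger than an absolute constant. Let $\sigma\ge2$, $\pmin=1/k$, $D\ge1$ and $d\ge2k^4D$. Put $\cE_-=\cE/\ln k$ if $\sigma<k$, and $\cE_-=\cE$ if $\sigma\ge k$. There is a noiseless instance satisfying \textbf{(A1)}--\textbf{(A3)} for every $\Delta<1$, with the following property.

Let $\mathbb P$ be the law of $n$ samples after one uniformly random rotation of the instance. Let $\mathbb P_0$ have the same law of labels, with inputs drawn from $\cN(0,\frac23\sigma^2\bI)$ independently of the labels. Every degree-$D$ test $F$ satisfies
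\[
(\E_{\mathbb P}F-\E_{\mathbb P_0}F)^2\le
\left[\exp\left(\frac{nk^2D}{d\,e^{c\cE_-}}+\frac{2nk^8D^2}{d^2}\right)-1\right]\mathrm{Var}_{\mathbb P_0}F .
\]
The same holds if independent Gaussian noise of any common variance is added to the labels under both laws.
\end{theorem}

So these tests need $\min\{d\,e^{c\cE_-},d^2\}/\poly(k,D)$ samples just to notice that the labels depend on the inputs. Recovering a single weight is at least as hard as this testing problem (Section~\ref{sec:lower}). In particular, they cannot combine a nearly linear dependence on $d$ with a polynomial or quasi-polynomial dependence on $k$, even for $\sigma=2$.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
&covariances&samples $N$&time\\\hline
\citet{CLS20}&identity&$\tilde O(d)\,e^{\tilde O(\sqrt k)}$&$\tilde O(Nd)$\\
\citet{CQW27}&identity&$\poly(d,k)$&$\poly(d,k)$\\
\citet{ABBKS24}&unknown, arbitrary&$d^{O(1)}f(k)$&$d^{O(1)}f(k)$\\
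\citet{LL18}&unknown, (A1)&$\tilde O(d)(\frac{k\sigma}{\Delta})^{O(k)}+(\frac{k\sigma}{\Delta})^{O(k^2)}$&$\tilde O(Nd)$\\\hline\hline
Theorem~\ref{thm:main}&unknown, (A1)&$\tilde O(d\log\frac2\Delta)\,e^{O(\min\{\sigma\sqrt{k\log k},\,k\log2\sigma\})}$&$\tilde O(Nd)$\\\hline
\end{tabular}
\caption{Noiseless mixtures with equal proportions and fixed accuracy.}\label{tab}
\end{table}

Table~\ref{tab} compares the upper bounds. The theorem of \citet{LL18} appears in two forms. The coefficient of $d\log(d/\veps)$ is $\poly(k\sigma/(\Delta\pmin))$ in their Section~3, and $(\sigma/(\Delta\pmin))^{O(k)}$ in their Appendix~C, where the theorem is proved. Both forms have an additive term with exponent $O(k^2)$. Theorem~\ref{thm:main} improves the second form for all $d$, and the first whenever its additive term dominates. We do not obtain the polynomial coefficient of the first form, and by Theorem~\ref{thm:lower} low-degree tests cannot. Indeed, for $\sigma=2$, constant $\Delta,\veps$ and $d=\lceil e^{k^3}\rceil$, that form reads $d\,\poly(k)$, while tests of degree $\mathrm{polylog}(d)$ need $d\,e^{\Omega(\sqrt{k/\log k})}$ samples.

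\section{Overview}\label{sec:overview}

For $a\in\mathbb R^d$, define the residual $r_a=\alpha-\langle a,x\rangle$ and
\[
Q_i(a)=\E_ir_a^2=(w_i-a)^\top\bA_i(w_i-a)+s_i^2,\qquad g_i(a)=\E_i[r_ax]=\bA_i(w_i-a).
\]
We omit the argument $a$ when it is clear. By \textbf{(A1)},
\begin{equation}\label{eq:basic}
\|w_i-a\|^2\le Q_i-s_i^2\le\|g_i\|^2\le\sigma^2Q_i .
\end{equation}
The weights are found one at a time. Let $U$ be the set of components not yet found, and let $Q_*(a)=\min_{i\in U}Q_i(a)$.

\paragraph{Soft minimum descent.}
At a scale $R\approx Q_*(a)$, define
\[
\Phi_R(a)=\sum_{i\in U}p_ie^{-tQ_i/R},\quad S_R(a)=-\frac Rt\ln\Phi_R(a),\quad
\pi_i=\frac{p_ie^{-tQ_i/R}}{\Phi_R(a)},\quad \bG=\sum_{i\in U}\pi_ig_ig_i^\top .
\]
The Hessian of $\Phi_R$ is a positive multiple of $\frac{2t}R\bG-\sum_i\pi_i\bA_i$. The second term is unknown, but its norm is at most $\sigma^2$. The first has rank at most $k$ and trace $\Omega(t)$, so it dominates once $t\gg k\sigma^2$. There is then no need to cancel the covariances. A step along a top eigenvector, with the better of the two signs, multiplies $\Phi_R$ by a constant larger than one.

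\paragraph{Estimating the soft minimum.}
We have $\E\cos(\sqrt{2l/R}\,r_a)=\sum_ip_ie^{-lQ_i/R}$. Using this with $l=t$ would cost $e^{\Omega(t)}$ samples, because the answer is exponentially small. Instead we put $z_i=e^{b-Q_i/R}$, with the shift $b$ chosen so that the largest $z_i$ is just below $1$, and replace $z^t$ by a polynomial of low degree. Degree $\tilde O(\sqrt t)$ suffices on all of $[0,1]$, and degree $3k$ suffices at the points $z_i$. These two options give the two terms in the minimum defining $\cE$. The $z_i$ are unknown, so we search for the polynomial together with a polynomial upper bound on its error, whose average can be checked from the data.

\paragraph{Refining and removing a component.}
Near a weight, the statistic $\sin(\theta r_a)x$ essentially sees only that component, and gives geometric convergence at polynomial cost. The component must then be removed from later estimates with error $e^{-\Omega(\cE)}$. Deleting samples with small residuals is too crude for this when there is noise. We reweight the samples by a trigonometric filter, whose error is exponentially small in its degree.

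\paragraph{The lower bound.}
With far fewer than $d^2$ samples, a low-degree test can exploit only the first two moments of $x$ given $\alpha$. In the second moment, a weight shows up as the derivative of a Gaussian density with respect to its variance. We cancel this derivative by a numerical differentiation formula, storing its coefficients in the covariances of the other components. A formula of order $L$ fits into $O(L+\sigma^{-2}L^2\log L)$ components and leaves a signal of size $e^{-\Omega(L)}$.

\section{Algorithm}\label{sec:algo}

\subsection{Warm Start for a New Weight}

Fix $t=\lceil100(k\sigma^2+\Lambda)\rceil$ and $\eta=\pmin/1000$. Since $\pmin e^{-tQ_*/R}\le\Phi_R\le e^{-tQ_*/R}$,
\begin{equation}\label{eq:soft}
Q_*(a)\le S_R(a)\le Q_*(a)+R/100 .
\end{equation}
For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients, and let
\[
\err_q(z)=\max\{|q(z)-z^t|,\ |q'(z)-tz^{t-1}|\}.
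\]

\begin{lemma}[Polynomials]\label{lem:poly}
There are explicit $L,B\ge1$, depending only on $k,\sigma,\pmin$, with $L+\ln B=O(\cE)$ and the following property. Let $\cP=\{f:\deg f\le L,\ \|f\|_1\le B\}$. For any at most $k$ points $z_i\in[0,1]$, there are $q,\psi\in\cP$ such that $\err_q\le\psi$ on $[0,1]$ and $\psi(z_i)\le\eta$ for all $i$.
\end{lemma}

The remaining parameters are
\[
\tau=\frac{\eta}{Be^{5L}},\quad M=\Big\lceil2\log_2\frac{16k}\tau\Big\rceil,\quad
\rho_0=\frac{\Delta}{8\sigma\sqrt\Lambda},\quad \kappa=\frac{32\sqrt M}{\rho_0},\quad
\veps_0=\min\Big\{\veps,\frac{\rho_0}{64M\sigma}\Big\}.
\]
We have $L\le M=O(\cE)$, so \textbf{(A4)} gives
\begin{equation}\label{eq:noise}
s\le\frac{\rho_0}{64M},\qquad s\le\frac{\Delta}{8\sqrt{\Lambda+\ln(1/\veps)}}.
\end{equation}
Let $\delta'$ be a failure probability to be fixed in Appendix~\ref{app:all}, and put $d'=d+\ln(1/\delta')$. Throughout this subsection, $U\neq\emptyset$, and for each $j\notin U$ we hold a vector $v_j$ with $\|v_j-w_j\|\le\veps_0$.

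Given $a$ and $R$, let $J=\{j\notin U:\|v_j-a\|\le4\sqrt R\}$. Only these components need to be filtered out. Define
\[
K(r)=1-4^M\binom{2M}{M}^{-1}\sin^{2M}\frac{\kappa r}2,\qquad \omega(x,\alpha)=1-\sum_{j\in J}K(r_{v_j}).
\]
For $0\le l\le L$, put $\theta_l=\sqrt{2l/R}$ and
\[
\hat c_l=\hE[\omega\cos(\theta_lr_a)],\qquad \hat\bC_l=\hE[\omega\cos(\theta_lr_a)xx^\top].
\]

\begin{lemma}[Filter]\label{lem:filter}
Let $R\ge\rho_0^2/4$. With $n_1=e^{O(\cE)}d'$ fresh samples, with probability at least $1-\delta'$, for all $l\le L$,
\[
\Big|\hat c_l-\sum_{i\notin J}p_ie^{-lQ_i/R}\Big|\le\tau,\qquad
\Big\|\hat\bC_l-\sum_{i\notin J}p_ie^{-lQ_i/R}\Big(\bA_i-\frac{2l}Rg_ig_i^\top\Big)\Big\|\le\tau\sigma^2 .
\]
\end{lemma}

For $f=\sum_lf_lz^l\in\cP$ and $b\ge0$, write $\hat c[f;b]=\sum_lf_le^{lb}\hat c_l$ and $\hat\bC[f;b]=\sum_lf_le^{lb}\hat\bC_l$. The latter is a weighted sum of the matrices $xx^\top$. We never form it, and only multiply it by vectors.

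\begin{algorithm}[ht]
\caption{\textsc{Probe}$(a,R)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Draw $n_1$ fresh samples and compute $\hat c_0,\dots,\hat c_L$.
\FOR{$b=0,\frac1t,\frac2t,\dots,5$}
\STATE Find $q,\psi\in\cP$ with $\err_q\le\psi+2\eta$ on $[0,1]$ and $\hat c[\psi;b]\le3\eta$.
\STATE If $\hat c[q;b]\ge\pmin/4$, exit the loop.
\ENDFOR
\STATE $\hat S\leftarrow R\big(b-\frac1t\ln\hat c[q;b]\big)$.
\STATE Obtain a unit vector $u$ by $C\log(d/\delta')$ power iterations on $-\hat\bC[q;b]$ from a Gaussian start.
\RETURN $(\hat S,u)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Probe]\label{lem:probe}
Let $R\ge\rho_0^2/4$ and $Q_*(a)\le5R$. With probability at least $1-2\delta'$, Algorithm~\ref{alg:probe} finishes in time $e^{O(\cE)}d'd\log(d/\delta')$, and
\begin{enumerate}
\item $|\hat S-S_R(a)|\le R/(10t)$;
\item if $Q_*(a)\ge R$, then $u^\top\bG u\ge R/(8k)$.
\end{enumerate}
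\end{lemma}

A direction as in the second item always gives progress.

\begin{lemma}[One step]\label{lem:step}
If $\|u\|=1$, $u^\top\bG u\ge R/(8k)$ and $h=\sigma^{-1}\sqrt{R/t}$, then $\min_\pm S_R(a\pm hu)\le S_R(a)-2R/t$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{SoftMinDescent}}\label{alg:warm}
\begin{algorithmic}[1]
\STATE $a\leftarrow0$, $R\leftarrow\sigma^2$.
\WHILE{$R\ge\rho_0^2/4$}
\STATE $(\hat S,u)\leftarrow\textsc{Probe}(a,R)$.
\IF{$\hat S\le3R/2$}
\STATE $R\leftarrow R/2$.
\ELSE
\STATE Probe both points $a\pm\sigma^{-1}\sqrt{R/t}\,u$ at scale $R$. Move $a$ to the one with smaller $\hat S$.
\ENDIF
\ENDWHILE
\RETURN $a$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Warm start]\label{lem:warm}
There is $T_1=O(t(\Lambda+\ln\frac1\Delta))$ such that, with probability at least $1-2T_1\delta'$, Algorithm~\ref{alg:warm} makes at most $T_1$ probes and returns $a$ with $\|a-w_j\|\le\rho_0$ for some $j\in U$.
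\end{lemma}

\subsection{Learning a Weight from Its Warm Start}

The second phase needs no filter. Its frequency is low enough to keep the nearby component and high enough to suppress all the others.

\begin{algorithm}[ht]
\caption{\textsc{Refine}$(a)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE $\rho\leftarrow\rho_0$.
\WHILE{$\rho>\veps_0$}
\STATE Draw $n_2=\lceil Cd'\sigma^2\pmin^{-2}(\sigma^2+s^2/\veps^2)\rceil$ fresh samples. Set $\theta\leftarrow1/\max\{\sigma\rho,s\}$.
\STATE $a\leftarrow a+\frac1{\theta\sigma^2}\hE[\sin(\theta r_a)x]$, \quad $\rho\leftarrow\big(1-\frac{\pmin}{6\sigma^2}\big)\rho$.
\ENDWHILE
\RETURN $a$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Refinement]\label{lem:refine}
Algorithm~\ref{alg:refine} makes $T_2=O(\sigma^2\pmin^{-1}(\Lambda+\ln\frac1\veps))$ iterations. If its input is within $\rho_0$ of $w_j$, then with probability at least $1-T_2\delta'$ its output is within $\veps_0$ of $w_j$.
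\end{lemma}

\subsection{Learning All the Weights}

We alternate the two phases. Every weight is refined on unfiltered samples, so errors do not accumulate from one round to the next.

\begin{algorithm}[ht]
\caption{Learning the mixture}\label{alg:all}
\begin{algorithmic}[1]
\STATE Start with an empty list of vectors.
\FOR{$k$ rounds}
\STATE $a\leftarrow\textsc{SoftMinDescent}$, with the filters built from the current list.
\STATE Append $\textsc{Refine}(a)$ to the list.
\ENDFOR
\RETURN the list.
\end{algorithmic}
\end{algorithm}

\section{Lower Bound}\label{sec:lower}

Theorem~\ref{thm:lower} rests on the following construction. Let $m=k/2$ and $\beta=2\sigma^2/3$.

\begin{lemma}[Hard instance]\label{lem:hard}
For $k,\sigma$ as in Theorem~\ref{thm:lower}, there is a noiseless mixture on $\mathbb R^m$ with equal proportions, weights $\pm e_1,\dots,\pm e_m$, and diagonal covariances satisfying \textbf{(A1)}, in which $e_i$ and $-e_i$ share a covariance, such that
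\[
\sum_{l=1}^m\E\Big[\big(\E[x_l^2/\beta\mid\alpha]-1\big)^2\Big]\le e^{-c\cE_-}.
\]
\end{lemma}

The instance in Theorem~\ref{thm:lower} appends $d-m$ independent $\cN(0,\beta)$ coordinates to this mixture.

Any learner yields a procedure that distinguishes $\mathbb P$ from $\mathbb P_0$. Let $\theta^2=8\ln k$. If $v$ is within $1/(2\sigma)$ of some weight, then $\E\cos(\theta r_v)\ge e^{-\theta^2/8}/k=k^{-2}$. Under $\mathbb P_0$, every $v$ has $\E\cos(\theta r_v)\le e^{-\theta^2/2}=k^{-4}$, since all label variances are at least $1$. So $O(k^4)$ further samples tell the two cases apart.

\section{Conclusion}

Mixtures of linear regressions with distinct unknown covariances can be learned from about $d\,e^{O(\cE)}$ samples, in time nearly linear in the data. Low-degree tests cannot improve the exponent by more than a factor $O(\log k)$ without using about $d^2$ samples. Three questions remain open here: closing this logarithmic gap, extending the lower bound to $1<\sigma<2$, and deriving it from a worst-case hardness assumption.

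\appendix

\section{Proofs for the Warm Start}

We use the two standard facts collected in Appendix~\ref{app:tools}.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We give two constructions and take the one with smaller $L+\ln B$. Note that $\ln(t/\eta)=O(\Lambda)$, because $k\le1/\pmin$.

\emph{Uniform approximation.} Let $\mathsf T_n$ be the Chebyshev polynomials, with $\mathsf T_{-n}=\mathsf T_n$, and let $X$ be a sum of $t$ independent uniform signs. The recurrence $z\mathsf T_n=(\mathsf T_{n+1}+\mathsf T_{n-1})/2$ gives $z^t=\E\,\mathsf T_X(z)$ and $\|\mathsf T_n\|_1\le3^{|n|}$. Set
\[
L=\big\lceil\sqrt{2t\ln(2t^2/\eta)}\big\rceil,\qquad B=3^L,\qquad q=\E[\mathsf T_X1_{|X|\le L}],\qquad\psi\equiv\eta .
\]
On $[0,1]$ we have $|\mathsf T_n|\le1$ and $|\mathsf T_n'|\le n^2$. Hoeffding's inequality gives
\[
\err_q\le t^2\Pr[|X|>L]\le2t^2e^{-L^2/(2t)}\le\eta .
\]
Here $q,\psi\in\cP$, and $L+\ln B=O(\sqrt{t\Lambda})=O(\sigma\sqrt{k\Lambda}+\Lambda)$.

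\emph{Interpolation.} Pad the points to exactly $k$, and let $P(z)=\prod_i(z-z_i)$. Put $L=3k\le t$, and let $y_1,\dots,y_L$ list each point three times. Let $H_n$ denote the sum of all monomials of degree $n$ in its arguments. The divided differences of $z^t$ are of this form, so Newton's interpolation formula reads
\[
z^t=q(z)+P(z)^3H(z),\qquad q(z)=\sum_{j<L}H_{t-j}(y_1,\dots,y_{j+1})\prod_{l\le j}(z-y_l),
\]
with $H(z)=H_{t-L}(y_1,\dots,y_L,z)$. In $j+1$ variables, $H_{t-j}$ has $\binom tj$ monomials. Hence $\|q\|_1\le2^L\sum_{j<L}\binom tj\le(2et/L)^L$. On $[0,1]$ we have $|H|\le\binom tL$, $|H'|\le t\binom tL$, $|P|\le1$ and $|P'|\le k$. Therefore
\[
\err_q\le(3k+t)\binom tLP^2\le\psi:=2t(et/L)^LP^2 .
\]
This $\psi$ vanishes at each $z_i$, and $\|P^2\|_1\le4^k\le2^L$. So we may take $B=2t(2et/L)^L$. Finally, $t/L\le C\sigma^2(1+\Lambda/k)$ and $(1+\Lambda/k)^{3k}\le e^{3\Lambda}$, which gives $L+\ln B=O(k\ln(2\sigma)+\Lambda)$.
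\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
We have
\[
4^M\sin^{2M}(y/2)=\binom{2M}M+2\sum_{n=1}^M(-1)^n\binom{2M}{M-n}\cos(ny),\qquad 4^M\le2M\binom{2M}M .
\]
Thus $K$ has no constant Fourier term, and
\begin{equation}\label{eq:K}
K(r)=\sum_{n=1}^MK_n\cos(n\kappa r),\qquad\sum_n|K_n|\le2M,\qquad|1-K(r)|\le2M(\kappa r/2)^{2M}.
\end{equation}
Let $X$ be either $1$ or $\langle u,x\rangle^2/\sigma^2$ for a unit vector $u$. We claim that, for all $i\in[k]$ and $j\in J$,
\begin{equation}\label{eq:claim}
\big|\E_i\big[(K(r_{v_j})-1_{i=j})\cos(\theta_lr_a)X\big]\big|\le4M2^{-M}.
\end{equation}

Suppose $i=j$. By \eqref{eq:noise}, $Q_j(v_j)\le\sigma^2\veps_0^2+s^2\le1/(2M\kappa^2)$. Using \eqref{eq:K} and $(4M-1)!!\le(4M)^{2M}$,
\[
\E_j(1-K(r_{v_j}))^2\le4M^2\big(M\kappa^2Q_j(v_j)\big)^{2M}\le4M^24^{-M}.
\]
Since $\E_jX^2\le3$, the Cauchy--Schwarz inequality gives \eqref{eq:claim}.

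Suppose $i\ne j$. The product $\cos(n\kappa r_{v_j})\cos(\theta_lr_a)$ is the average of $\cos Y_+$ and $\cos Y_-$, where
\[
Y_\pm=(n\kappa\pm\theta_l)r_{v_j}\pm\theta_l\langle v_j-a,x\rangle .
\]
We have $\theta_l\le\sqrt{8L}/\rho_0\le\kappa/2$, $Q_i(v_j)\ge\Delta^2/4$ and $\|v_j-a\|\le4\sqrt R$. So the variance $V$ of $Y_\pm$ under component $i$ satisfies
\[
\sqrt V\ge\kappa\Delta/4-4\sigma\sqrt{2L}\ge64\sigma\sqrt M-4\sigma\sqrt{2M}\ge2\sqrt M .
\]
By Lemma~\ref{lem:gauss}, $|\E_i[\cos(Y_\pm)X]|\le\max\{1,V\}e^{-V/2}\le2e^{-V/4}\le2\cdot2^{-M}$. Summing with the coefficients $K_n$ proves \eqref{eq:claim}.

Sum \eqref{eq:claim} over $j\in J$ and average over $i$. Since $M2^{-M/2}\le2$,
\[
\Big|\E[\omega\cos(\theta_lr_a)X]-\sum_{i\notin J}p_i\E_i[\cos(\theta_lr_a)X]\Big|\le4kM2^{-M}\le\tau/2 .
\]
By Lemma~\ref{lem:gauss}, the sums over $i\notin J$ are those in the statement. It remains to bound the sampling error. As $|\omega|\le3kM$, apply Lemma~\ref{lem:sample} for each $l$, with $\gamma=\tau/(6kM)$ and failure probability $\delta'/(L+1)$. This takes $e^{O(\cE)}d'$ samples.
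\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Condition on the event of Lemma~\ref{lem:filter}. Call $b$ \emph{admissible} if $0\le b\le Q_*(a)/R$; then $b\le5$. For admissible $b$ and $i\notin J$, put $z_i=e^{b-Q_i/R}$. If $i\in U$, then $z_i\le1$. If $i\notin U\cup J$, then $\|w_i-a\|\ge4\sqrt R-\veps_0\ge3\sqrt R$. In that case $z_i\le e^{-4}$, and
\begin{equation}\label{eq:far}
\max\{z_i^t,\ tz_i^{t-1}\}\le e^{-t}\le\eta .
\end{equation}
Since $Be^{5L}\tau=\eta$, the following hold simultaneously for all $f\in\cP$ and all admissible $b$:
\begin{align}
\Big|\hat c[f;b]-\sum_{i\notin J}p_if(z_i)\Big|&\le\eta,\label{eq:sc}\\
\Big\|\hat\bC[f;b]-\sum_{i\notin J}p_i\Big(f(z_i)\bA_i-\frac2Rz_if'(z_i)g_ig_i^\top\Big)\Big\|&\le\eta\sigma^2 .\label{eq:mat}
\end{align}
In particular, they hold for polynomials chosen from the data.

\emph{Finding $q$ and $\psi$.} Let $b$ be admissible. Take a grid in $[0,1]$ of mesh $\eta/(2L^2B+t^2)$, and consider the convex function
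\[
(q,\psi)\mapsto\max\Big\{\hat c[\psi;b]-2\eta,\ \max_{z\in\text{grid}}\big(\err_q(z)-\psi(z)\big)\Big\}
\]
on $\cP\times\cP$. By Lemma~\ref{lem:poly} and \eqref{eq:sc}, its minimum is at most $0$. Its Lipschitz constant, the diameter of the domain, the grid size and $1/\eta$ are all $e^{O(\cE)}$. The projected subgradient method therefore finds a point of value at most $\eta$ in time $e^{O(\cE)}$. The function $\err_q-\psi$ is $(2L^2B+t^2)$-Lipschitz on $[0,1]$, so this point meets the requirements of line~3.

\emph{Accuracy.} For such $q,\psi$, \eqref{eq:sc} gives $\sum_{i\notin J}p_i\psi(z_i)\le4\eta$, and so $\sum_{i\notin J}p_i\err_q(z_i)\le6\eta$. Define
\[
\epsilon_i=\max\big\{|q(z_i)-1_{i\in U}z_i^t|,\ |q'(z_i)-1_{i\in U}tz_i^{t-1}|\big\},\qquad Z_b=\sum_{i\in U}p_iz_i^t=e^{tb}\Phi_R(a).
\]
By \eqref{eq:far}, $\sum_{i\notin J}p_i\epsilon_i\le7\eta$. By \eqref{eq:basic}, $z_i\|g_i\|^2/R\le\sigma^2z_i(b+\ln(1/z_i))\le6\sigma^2$. Now \eqref{eq:sc} and \eqref{eq:mat} yield
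\begin{equation}\label{eq:acc}
|\hat c[q;b]-Z_b|\le8\eta,\qquad
\Big\|\hat\bC[q;b]-Z_b\Big(\sum_{i\in U}\pi_i\bA_i-\frac{2t}R\bG\Big)\Big\|\le(1+13\cdot7)\eta\sigma^2=92\eta\sigma^2 .
\end{equation}

\emph{The loop.} The value $b=0$ is admissible. If the loop does not exit at an admissible $b$, then $Z_b<\pmin/4+8\eta<\pmin/e$. So $z_i^t\le1/e$ for all $i\in U$, which means that $b+1/t$ is admissible. The loop therefore exits at an admissible $b$, where $Z_b\ge\pmin/4-8\eta\ge\pmin/5$. By \eqref{eq:acc}, $\hat c[q;b]/Z_b\in[0.96,1.04]$. Since $S_R(a)=R(b-\frac1t\ln Z_b)$, the first claim follows.

\emph{The direction.} Suppose $Q_*(a)\ge R$. By \eqref{eq:noise}, $s^2\le R/2$, so \eqref{eq:basic} gives $\mathrm{tr}\,\bG\ge R/2$. As $\bG$ has rank at most $k$,
\[
\|\bG\|\ge\frac R{2k},\qquad\lambda:=\frac{2t}R\|\bG\|\ge\frac tk\ge100\sigma^2 .
\]
By \eqref{eq:acc}, the symmetric matrix $\mathbf H=-\hat\bC[q;b]/Z_b$ satisfies $\|\mathbf H-\frac{2t}R\bG\|\le2\sigma^2\le0.02\lambda$. Its top eigenvalue is at least $0.98\lambda$, and none is below $-0.02\lambda$.

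With probability at least $1-\delta'$, the normalized Gaussian start has squared inner product at least $c\delta'^2/d$ with a top eigenvector. After $C\log(d/\delta')$ iterations, at most a tenth of the squared norm of $u$ then lies on eigenvalues below $0.6\lambda$. Thus $u^\top\mathbf Hu\ge\lambda/2$, and $u^\top\bG u\ge0.48\|\bG\|\ge R/(8k)$.

\emph{Time.} The scalar weights of the samples take $O(n_1(kd+L))$ operations. There are at most $5t+1$ convex programs, and each power iteration takes $O(n_1d)$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $Q_i(a\pm hu)=Q_i\mp2h\langle g_i,u\rangle+h^2u^\top\bA_iu$, and $th^2u^\top\bA_iu/R\le1$. Using $\cosh y\ge1+y^2/2$,
\[
\frac{\Phi_R(a+hu)+\Phi_R(a-hu)}{2\Phi_R(a)}
\ge\frac1e\sum_{i\in U}\pi_i\cosh\frac{2th\langle g_i,u\rangle}R
\ge\frac1e\Big(1+\frac{2t\,u^\top\bG u}{R\sigma^2}\Big)\ge\frac{26}e>e^2 .
\]
One of the two points therefore multiplies $\Phi_R$ by at least $e^2$.
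\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
We show that, as long as all earlier probes satisfy the conclusions of Lemma~\ref{lem:probe}, the next probe satisfies its hypotheses. The probability bound then follows by a union bound.

The invariant is that $Q_*(a)\le4R$ when scale $R$ is entered. It holds at the start, because $Q_i(0)\le\sigma^2+s^2\le2\sigma^2$. By \eqref{eq:soft}, $S_R(a)\le4.01R$ on entry. Consider any iteration with $S_R(a)\le4.01R$.

If $\hat S\le3R/2$, then $Q_*(a)\le S_R(a)\le2R$, so the invariant holds at scale $R/2$.

Otherwise $S_R(a)\ge1.4R$, and $Q_*(a)\ge R$ by \eqref{eq:soft}. The triangle inequality in $L^2$ gives
\[
\sqrt{Q_*(a\pm hu)}\le\sqrt{4.01R}+\sigma h\le\sqrt{5R},
\]
so both new probes are valid. By Lemmas~\ref{lem:probe} and~\ref{lem:step}, the move lowers $S_R$ by at least $2R/t-2R/(10t)\ge R/t$.

Hence there are at most $3t$ moves at each scale. The number of scales is $O(\ln(\sigma/\rho_0))=O(\Lambda+\ln\frac1\Delta)$. At termination $Q_*(a)\le4R<\rho_0^2$, and \eqref{eq:basic} finishes the proof.
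\end{proof}

\section{Proof for Learning a Weight from Its Warm Start}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
The iteration count follows from $\ln(\rho_0/\veps_0)\le\ln(1/\veps)+\ln(64M\sigma)=O(\Lambda+\ln\frac1\veps)$. We prove by induction that $\|w_j-a\|\le\rho$. During the loop, \eqref{eq:noise} gives
\begin{equation}\label{eq:srho}
s/\rho\le s/\veps_0\le\max\{s/\veps,\sigma\}\le\sigma/\veps .
\end{equation}
By Lemma~\ref{lem:gauss},
\[
\theta^{-1}\E[\sin(\theta r_a)x]=\sum_ip_ie^{-\theta^2Q_i/2}g_i .
\]
Since $Q_j\le\sigma^2\rho^2+s^2\le2/\theta^2$, the coefficient $\chi=p_je^{-\theta^2Q_j/2}$ lies in $[\pmin/3,1]$.

For $i\ne j$ we have $Q_i\ge\Delta^2/4$. By \eqref{eq:basic} and $ye^{-y^2/4}\le1$, the sum of the terms with $i\ne j$ has norm at most $(\sigma/\theta)e^{-\theta^2\Delta^2/16}$. If $\theta=1/(\sigma\rho)$, this is at most $\sigma^2\rho e^{-4\Lambda}$, because $\rho\le\rho_0$. If $\theta=1/s$, it is at most $(\sigma^2\rho/\veps)\veps^4e^{-4\Lambda}$, by \eqref{eq:noise} and \eqref{eq:srho}. In both cases it is at most $\pmin\rho/12$.

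Apply Lemma~\ref{lem:sample} with $\gamma=\pmin\rho\theta/(12\sigma)$. By \eqref{eq:srho}, $1/(\rho\theta)\le\max\{\sigma,s/\veps\}$, so $n_2$ samples suffice. With probability at least $1-\delta'$, the sampling error of $\theta^{-1}\hE[\sin(\theta r_a)x]$ is then at most $\pmin\rho/12$. The new point $a^+$ satisfies
\[
\|w_j-a^+\|\le\Big\|\bI-\frac{\chi}{\sigma^2}\bA_j\Big\|\rho+\frac{\pmin\rho}{6\sigma^2}
\le\Big(1-\frac{\pmin}{6\sigma^2}\Big)\rho .\qedhere
\]
\end{proof}

\section{Proof for Learning All the Weights}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds $T_1,T_2$ do not depend on $\delta'$. Set $\delta'=\delta/(k(2T_1+T_2))$. We abort any run in which a step is undefined or the budget of a lemma is exceeded.

Suppose the list holds $\veps_0$-accurate estimates of the weights outside $U$. By Lemmas~\ref{lem:warm} and~\ref{lem:refine}, the next round adds an $\veps_0$-accurate estimate of a weight in $U$, except with probability $\delta/k$. So with probability at least $1-\delta$, all weights are found to error $\veps_0\le\veps$.

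We have $k(2T_1+T_2)\le\poly(\sigma/\pmin)\ln\frac e{\Delta\veps}$. Hence $d'=O(\Lambda\bar d)$ and $\log(d/\delta')=O(\Lambda\log\frac d{\delta\Delta\veps})$. The number of samples is at most $k(T_1n_1+T_2n_2)$. The time is at most
\[
kT_1e^{O(\cE)}d'd\log(d/\delta')+O(kT_2n_2d).
\]
Since $k,t,\Lambda\le\poly(\sigma/\pmin)\le e^{O(\cE)}$, both bounds have the stated form.
\end{proof}

\section{Proof of the Lower Bound}

In this appendix, the letters $L,a,b,v$ are unrelated to the algorithm. We begin with the differentiation formula.

\begin{lemma}\label{lem:diff}
Let $L\ge2$ and $\zeta_a=\cos(a\pi/L)$ for $0\le a\le L$. There are numbers $\Gamma_{ab}$ such that $f'(\zeta_a)=\sum_b\Gamma_{ab}f(\zeta_b)$ for every polynomial $f$ of degree at most $L$. Moreover, $\Gamma_b:=\max_a|\Gamma_{ab}|$ satisfies $\sum_b\Gamma_b=O(L^2\ln L)$.
\end{lemma}

\begin{proof}
Take the Chebyshev differentiation matrix \citep[Chapter~6]{Tre00}. Its entries satisfy $|\Gamma_{ab}|\le2/|\zeta_a-\zeta_b|$ for $a\ne b$, $|\Gamma_{bb}|\le1/(2(1-\zeta_b^2))$ for $0<b<L$, and $|\Gamma_{00}|=|\Gamma_{LL}|=(2L^2+1)/6$. Put $\bar b=\min\{b,L-b\}$. We have $1-\zeta_b^2\ge(2\bar b/L)^2$. Also $\zeta_b-\zeta_{b+1}=2\sin\frac{(2b+1)\pi}{2L}\sin\frac\pi{2L}$, so every other node is at distance at least $c(1+\bar b)/L^2$ from $\zeta_b$. Hence $\Gamma_b=O(L^2/(1+\bar b))$. Now sum over $b$.
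\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $W\in(0,1/4]$ and $2\le L\le k$ satisfy
\begin{equation}\label{eq:budget}
4(L+1)+\frac{CL^2\ln k}{\sigma^2W}\le m .
\end{equation}
We choose them at the end. By Lemma~\ref{lem:diff}, we can split $[m]$ into groups numbered $0,\dots,L$, where group $b$ has at least $3+32\Gamma_b/(\sigma^2W)$ members. For $i$ in group $b$, set $v_i=2+W\zeta_b\in[7/4,9/4]$.

\emph{The covariances.} The components with weights $\pm e_i$ have variance $v_i$ in coordinate $i$, and variance $\beta(1+c_{il})$ in each coordinate $l\neq i$. To define $c_{il}$, fix $l$, say in group $a$. For each group $b$, divide the number
\[
(1-v_l/\beta)1_{a=b}-\frac{2v_l^2}{\beta W}\Gamma_{ab}
\]
equally among the $c_{il}$ with $i\ne l$ in group $b$. Since $0<v_l/\beta\le1$ and $2v_l^2/\beta\le16/\sigma^2$, this number has absolute value at most $1+16\Gamma_b/(\sigma^2W)$. So $|c_{il}|\le1/2$, and $\beta(1+c_{il})\in[\sigma^2/3,\sigma^2]$. As $\sigma\ge2$, \textbf{(A1)} holds.

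\emph{The conditional second moment.} Let $\phi_v$ be the density of $\cN(0,v)$. The label has density $\mu=\frac1m\sum_i\phi_{v_i}$. In the components $\pm e_i$ we have $x_i^2=\alpha^2$, and the other coordinates are independent of $\alpha$. Thus
\[
E_l(y):=m\mu(y)\big(\E[x_l^2/\beta\mid\alpha=y]-1\big)=(y^2/\beta-1)\phi_{v_l}(y)+\sum_{i\ne l}c_{il}\phi_{v_i}(y).
\]
Put $f_y(\zeta)=\phi_{2+W\zeta}(y)$. The identity $y^2\phi_v=v\phi_v+2v^2\partial_v\phi_v$ and the choice of $c_{il}$ give
\[
E_l(y)=\frac{2v_l^2}{\beta W}\Big(f_y'(\zeta_a)-\sum_b\Gamma_{ab}f_y(\zeta_b)\Big).
\]
On the complex disc $|v-2|\le1$ we have $|v|\ge1$ and $\mathrm{Re}(1/v)\ge1/3$. So $\phi_v(y)$ is analytic in $v$ there, with modulus at most $e^{-y^2/6}$. By Cauchy's estimate, the coefficient of $\zeta^n$ in $f_y$ is at most $W^ne^{-y^2/6}$ in absolute value. The functional in parentheses vanishes on $\zeta^n$ for $n\le L$. For $n>L$ it is at most $n+\sum_b\Gamma_b=O(n^3)=O(2^n)$ in absolute value. Therefore
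\[
|E_l(y)|\le\frac CW\sum_{n>L}(2W)^ne^{-y^2/6}=O\big((2W)^L\big)e^{-y^2/6}.
\]
Since $\mu(y)\ge ce^{-2y^2/7}$ and $1/3>2/7$, the sum in the lemma is
\[
\frac1{m^2}\sum_l\int\frac{E_l(y)^2}{\mu(y)}\,dy=O\big((2W)^{2L}\big).
\]

\emph{The parameters.} If $\sigma<k$, take $W=1/4$ and $L=\lfloor c\min\{k,\sigma\sqrt{k/\ln k}\}\rfloor$. Then \eqref{eq:budget} holds for small $c$ and large $k$. In this range $\Lambda=O(\ln k)$, so $\cE=O(L\ln k)$, and the bound $O(4^{-L})$ is $e^{-\Omega(\cE/\ln k)}$.

If $\sigma\ge k$, take $W=\sigma^{-1/2}$ and $L=\lfloor k/20\rfloor$. The left side of \eqref{eq:budget} is at most $k/5+O(\sqrt k\ln k)\le m$. Here $\cE=O(k\ln\sigma)$, and the bound $O((4/\sigma)^L)$ is $e^{-\Omega(\cE)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The weights are unit vectors at pairwise distance at least $\sqrt2$, so \textbf{(A3)} holds. Divide all inputs by $\sqrt\beta$, so that they are standard Gaussian under $\mathbb P_0$. Let $h_\nu$ be the orthonormal Hermite polynomials, indexed by multi-indices $\nu$. For the rescaled mixture on $\mathbb R^m$, define
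\[
\mathsf H_j(y)=\big(\E[h_\nu(x)\mid\alpha=y]\big)_{|\nu|=j},\qquad\lambda_j=\E\|\mathsf H_j(\alpha)\|^2 .
\]

\emph{Bounds on $\lambda_j$.} Given $\alpha$, the law of $x$ is invariant under changing the sign of any coordinate. So $\lambda_j=0$ for odd $j$, and only the polynomials $(x_l^2-1)/\sqrt2$ contribute to $\lambda_2$. By Lemma~\ref{lem:hard}, $\lambda_2\le e^{-c\cE_-}$.

Within a component, the coordinates are independent centered Gaussians of variance at most $3/2$. For such a coordinate $X$ and an independent standard Gaussian $Z$, we have $h_j(X)=\E_Z(X+\mathrm iZ)^j/\sqrt{j!}$. Hence $\E h_j(X)^2\le\E(X^2+Z^2)^j/j!\le3^j$, because a $\chi_2^2$ variable has $j$-th moment $2^jj!$. There are at most $m^j$ multi-indices of degree $j$, so Jensen's inequality gives $\lambda_j\le(3m)^j$.

\emph{Expanding the test.} Let $\bV\in\mathbb R^{d\times m}$ be the random orthonormal frame that carries the hidden mixture. Identify Hermite coefficients of degree $j$ isometrically with symmetric tensors, in the usual way. Given $\bV$, the conditional coefficients in $\mathbb R^d$ are $\bV^{\otimes j}\mathsf H_j(y)$. This holds because their generating function $\E[e^{\langle u,x\rangle-\|u\|^2/2}\mid\alpha=y]$ is that of the hidden mixture, evaluated at $\bV^\top u$.

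Expand $F$ in products of Hermite polynomials of $x_1,\dots,x_n$, with coefficients depending on the labels. The labels are independent of $\bV$ and have the same law under $\mathbb P$ and $\mathbb P_0$. So the term of degree zero cancels in $\E_{\mathbb P}F-\E_{\mathbb P_0}F$. The other coefficients have total mean square at most $\mathrm{Var}_{\mathbb P_0}F$. By the Cauchy--Schwarz inequality, $(\E_{\mathbb P}F-\E_{\mathbb P_0}F)^2\le\mathcal A\cdot\mathrm{Var}_{\mathbb P_0}F$, where, for an independent copy $\bV'$ of $\bV$,
\begin{align*}
\mathcal A&=\sum_{0<j_1+\dots+j_n\le D}\E_{\bV,\bV'}\prod_{\ell=1}^n\E_\alpha\big\langle\bV^{\otimes j_\ell}\mathsf H_{j_\ell}(\alpha),\bV'^{\otimes j_\ell}\mathsf H_{j_\ell}(\alpha)\big\rangle\\
&\le\sum_{0<j_1+\dots+j_n\le D}\E\|\bV^\top\bV'\|^{j_1+\dots+j_n}\prod_{\ell=1}^n\lambda_{j_\ell}.
\end{align*}
Each of the $m^2$ entries of $\bV^\top\bV'$ is distributed as a coordinate of a uniform unit vector, whose $2q$-th moment is at most $(2q/d)^q$. Apply Minkowski's inequality to the squared Frobenius norm. For $2q\le D$ this gives $\E\|\bV^\top\bV'\|^{2q}\le\varrho^q$, where $\varrho=m^2D/d$. Only even $j_\ell$ contribute, and $9m^2\varrho\le k^4D/d\le1/2$. Hence
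\[
1+\mathcal A\le\Big(1+\lambda_2\varrho+\sum_{q\ge2}(9m^2\varrho)^q\Big)^n
\le\exp\Big(\frac{nk^2D}{d\,e^{c\cE_-}}+\frac{2nk^8D^2}{d^2}\Big).
\]

Finally, given a test on noisy labels, average it over the noise. The result is a degree-$D$ test on noiseless labels, with the same two means and no larger variance under $\mathbb P_0$. This proves the last assertion.
\end{proof}

\section{Tools}\label{app:tools}

\begin{lemma}[Gaussian identities]\label{lem:gauss}
Let $(x,Y)$ be jointly Gaussian and centered, with $\E xx^\top=\bA$, $\E Y^2=V$ and $\E[Yx]=g$. Then $\|g\|^2\le\|\bA\|V$, and
\[
\E\cos Y=e^{-V/2},\qquad\E[\sin(Y)x]=e^{-V/2}g,\qquad\E[\cos(Y)xx^\top]=e^{-V/2}(\bA-gg^\top).
\]
\end{lemma}

\begin{proof}
The inequality is Cauchy--Schwarz. For the identities, evaluate
\[
\E e^{\mathrm i(Y+\langle u,x\rangle)}=\exp\big(-(V+2\langle g,u\rangle+u^\top\bA u)/2\big)
\]
and its first two derivatives at $u=0$.
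\end{proof}

\begin{lemma}[Sample bound]\label{lem:sample}
Let $f(x,\alpha)$ be a fixed function with $|f|\le W$, and let $\gamma,\delta\in(0,1)$. Take $n\ge C(d+\ln(1/\delta))/\gamma^2$ samples from \eqref{eq:model}. With probability at least $1-\delta$, the sample averages of $f$, $fx/\sigma$ and $fxx^\top/\sigma^2$ are all within $\gamma W$ of their means.
\end{lemma}

\begin{proof}
Fix a unit vector $u$. By \textbf{(A1)}, the variables $f$, $f\langle u,x\rangle/\sigma$ and $f\langle u,x\rangle^2/\sigma^2$ have subexponential norm $O(W)$. By Bernstein's inequality, each average deviates by more than $\gamma W/2$ with probability at most $2e^{-cn\gamma^2}$. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear, or quadratic, form on this net.
\end{proof}

\end{document}
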